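# The Price of Parallelism in Boltzmann Batch Optimization with General Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann Batch Bayesian Optimization (B3O) draws each batch i.i.d. from a density built on a marginal acquisition. It accepts any surrogate, but its regret guarantee covers only Gaussian processes and batches of size one. We study how far this guarantee extends to well-specified, bounded surrogate classes under sub-Gaussian noise. With an exponential-utility acquisition and exact sampling, $N$ evaluations in batches of size $B$ incur regret $O(\sqrt{\theta(m+\beta+1)N\log N}+(m+1)B)$. Here $\theta$ is the disagreement coefficient of the class, $\beta$ is its log-size, and $m$ is the log-size of the domain. When the class and the domain have at most $M\ge\max\{N^2,256\}$ elements and $\theta\ge8$, no algorithm improves on this in the worst case by more than a factor $O(\log N)$. For very large batches on domains of size polynomial in $B$, with $\theta$ growing slowly, Boltzmann sampling is asymptotically within one batch of the optimal worst-case regret. We also construct a class with $\theta\le8$ on which maximizing expected improvement, a posterior quantile or the exponential utility has linear regret, while sampling has regret $O((\sqrt N+B)\log N)$.

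## 1 Introduction

When many evaluations can run at once, a simple way to fill a batch is to score each point separately and sample from the Boltzmann distribution of the scores. Bloor et al. [1], following Garcia-Barcos and Martinez-Cantin [2], develop this into B3O. They show that, for a Gaussian process (GP) and one query per round, sampling from the Upper Confidence Bound (UCB) costs little more than maximizing it. This leaves the method's main attractions, large batches and a free choice of surrogate, without a guarantee. It also leaves open what is lost by ignoring the joint posterior.

Parallel regret is well studied for GPs [3, 4]. For general classes, parallel guarantees are usually expressed through the eluder dimension $d_E$ [5]. Chan et al. [6] obtain regret $\tilde O(\sqrt{d_E\beta N}+d_EB)$, where $\beta$ is the log-size of the class. Qin and Zhang [7] need only logarithmically many model updates when an experimental-design coefficient is small, as it is when $d_E$ is bounded.

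The eluder dimension can be as large as the domain even for threshold functions [8, 14]. Sequential algorithms can replace it by the disagreement coefficient $\theta$ of Foster et al. [8], which is constant for thresholds. The Estimation-to-Decisions method achieves this by solving a minimax problem over the class after every observation [9, Section 6.2].

We show that independent draws based on marginal predictives attain the rate governed by $\theta$, with a nearly optimal additional cost for batching (Table 1). Our contributions:

1. **Upper bound:** For bounded, well-specified surrogates, B3O with an exponential-utility acquisition pays $O((m+1)B)$ for batching. This term depends on the log-size $m$ of the domain and not on the complexity of the surrogate (Theorem 1).
2. **Lower bounds:** Over classes with at most $M$ points and $M$ functions, for $M\ge\max\{N^2,256\}$ and $\theta\ge8$, the whole bound is optimal up to $O(\log N)$. If $M\approx B^q$ and both $\theta$ and the number of rounds are $B^{o(1)}$, B3O loses at most $q+1+o(1)$ batches. Given $\lceil q\rceil$ or more rounds, every algorithm can be made to lose $(1-\sqrt{2/\theta})\lceil q\rceil-o(1)$ (Theorem 2).
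3. **Separations:** On an explicit class, maximizing standard acquisitions has linear regret while sampling succeeds (Theorem 3). On a second, any schedule that equates the inverse temperature with the acquisition's optimism parameter has a batch cost that grows with $\beta$ (Theorem 4).

*Table 1: Regret guarantees, omitting logarithms of $N$.*

| Method | Surrogate | Batch size | Regret |
|---|---|---|---|
| B3O-UCB [1] | GP | $1$ | GP-UCB rate $+\sqrt N$ |
| Parallel UCB [6] | general | any | $\sqrt{d_E\beta N}+d_EB$ |
| Estimation-to-Decisions [9] | general | $1$ | $\sqrt{\theta\beta N}$ (two-sided $\theta$) |
| **Theorem 1** | general | any | $\sqrt{\theta(m+\beta)N}+mB$ |

## 2 Problem Formulation

An unknown function $f$ on $\mathcal X$ has maximum $f^*$. In each round $t\in[T]$, the algorithm chooses $x_{t,1},\dots,x_{t,B}$ and then observes $y_{t,b}=f(x_{t,b})+\varepsilon_{t,b}$. We write $N=TB\ge2$ and

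$$R(T,B;f)=\mathbb E\sum_{t=1}^T\sum_{b=1}^B\big(f^*-f(x_{t,b})\big).$$

**Assumption 1.** The objective belongs to a known class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$. Given the past and the current batch, the noises of that batch are independent, zero-mean and $1$-sub-Gaussian.

## 3 Background

### 3.1 Probabilistic Models

The surrogate is a countably supported prior $\nu$ on $\mathcal F$. Before round $t$, it is updated with a Gaussian likelihood of variance $2$:

$$\nu_t(g)\propto\nu(g)\exp\Big(-\frac14\sum_{i<t}\sum_b\big(y_{i,b}-g(x_{i,b})\big)^2\Big).$$

Densities on $\mathcal X$ are taken with respect to a reference probability measure $\pi$.

**Assumption 2.** For known $m,\beta\ge0$,

$$\pi\{x:f^*-f(x)\le1/N\}\ge e^{-m},\qquad \nu\{g:\|g-f\|_\infty\le1/N\}\ge e^{-\beta}.$$

Uniform measures on finite sets give $m=\log|\mathcal X|$ and $\beta=\log|\mathcal F|$. For an infinite class, $\nu$ can be uniform on a finite $1/N$-cover. On a convex body in $\mathbb R^d$, suppose the Lipschitz constant of $f$ times the diameter is at most $K$, with $K\ge1$. Shrinking the body towards a maximizer shows that the uniform measure allows $m=d\log(KN)$.

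### 3.2 Acquisition Functions

For an optimism parameter $\kappa_t>0$, the exponential-utility acquisition is

$$\alpha_t(x)=\frac1{\kappa_t}\log\mathbb E_{g\sim\nu_t}\,e^{\kappa_tg(x)}.\tag{1}$$

At $\kappa_t=0$ it is the posterior mean. It depends only on the marginal predictive at $x$. For a Gaussian predictive with mean $\mu$ and variance $v$, it would equal $\mu+\kappa_tv/2$.

### 3.3 The Disagreement Coefficient

For a distribution $p$ on $\mathcal X$, write $\|u\|_p^2=\mathbb E_{x\sim p}u(x)^2$. Consider any $p$, any $f\in\mathcal F$, any $\Delta\ge\epsilon$ and $v>0$, and any measurable set $S$ in which every point $x$ has a witness $g\in\mathcal F$ with

$$g(x)-f(x)>\Delta,\qquad\|g-f\|_p^2\le v.$$

Let $\theta(\mathcal F,\epsilon)$ be the least $\theta\ge1$ such that $p(S)\le\theta v/\Delta^2$ for all these choices, and let $\theta(\mathcal F)=\sup_{\epsilon>0}\theta(\mathcal F,\epsilon)$.

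This is a one-sided, worst-case form of the value function disagreement coefficient [8]. That coefficient is at most $d$ for $d$-dimensional linear classes and is $O(d_E)$ in general [8]. Our proofs do not use these two facts.

## 4 Boltzmann Distribution

**Sampling rule.** As in [1], the batch consists of $B$ independent draws from

$$p_t(dx)\propto\exp\big(\lambda_t\alpha_t(x)\big)\,\pi(dx).\tag{2}$$

**Inverse temperature.** Given $\gamma,L>0$, we set

$$\kappa_t=(t-1)\,\frac B\gamma,\qquad\lambda_t=(t-1)\min\Big\{L,\frac B\gamma\Big\}.\tag{3}$$

We call (1)–(3) B3O-EU. Optimism grows with the number of evaluations, while the inverse temperature rises by at most $L$ per round.

**Relation to earlier methods.** With $\lambda_t=\kappa_t$, rule (2) is the bandit form of O'Donoghue's K-learning [10]. Linearly growing optimism, a tempered likelihood and a log-partition potential come from Zhang's Feel-Good Thompson Sampling [11]. The new ingredient is the separation of $\lambda_t$ from $\kappa_t$, which removes $\beta$ from the cost of batching.

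## 5 Regret Analysis

This section bounds the regret of B3O-EU for every batch size and compares it with the best achievable by any algorithm.

**Proof outline.** Up to normalization, $p_t$ is a posterior moment generating function raised to the power $\rho=\lambda_t/\kappa_t\le1$. We track the normalizing constant. Concavity of the power lets us average out the noise of a whole batch at once. The regret of the next batch is then charged to the decrease in the log of this constant. The total decrease is at most about $m+\rho\beta$, and the factor $\rho$ keeps $\beta$ out of the batch term. Details are in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $L>0$, an integer $J\ge1$ and a finite $\theta\ge\theta(\mathcal F,2^{-J})$. Put $H=m+\beta+1$ and $\gamma=6\sqrt{\theta N(J+e^L)/H}$. Then B3O-EU satisfies*

$$R(T,B;f)\le B+\frac{mB}L+12\sqrt{\theta HN(J+e^L)}+2^{-J}N+2.$$

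*If each batch is instead i.i.d. from a distribution within total variation $\xi$ of $p_t$, the bound increases by at most $(1+e^L)\xi N$.*

Taking $L=1$ and $J=\lceil\log_2N\rceil$ gives $O(\sqrt{\theta HN\log N}+(m+1)B)$. Larger $L$ is preferable for very large batches.

For the comparison, consider all classes with $|\mathcal X|,|\mathcal F|\le M$ and $\theta(\mathcal F)\le\theta$, under standard Gaussian noise. Define

$$R^\star=\sup_{\mathcal F}\ \inf_{\text{algorithms}}\ \max_{f\in\mathcal F}R(T,B;f).$$

These algorithms know the class and may choose the points of a batch jointly. Let $R^{\rm EU}$ be the worst-case regret of B3O-EU over the same classes, with uniform $\pi$ and $\nu$.

**Theorem 2.** *Let $\theta\ge8$. In each case below, $\gamma$ and $L$ can be chosen from $(T,B,M,\theta)$ alone so that the stated bounds hold.*

*(a) If $M\ge\max\{N^2,256\}$, then for universal constants $c,C>0$,*

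$$c\,\Psi\le R^\star\le R^{\rm EU}\le C\,\Psi\log N,\qquad\Psi=\min\Big\{N,\ \sqrt{\theta N\log M}+\frac{B\log M}{\log(B+1)}\Big\}.$$

*(b) Fix $q>0$. If $B\to\infty$ with $M=\lfloor B^q\rfloor$, $T\ge\lceil q\rceil$ and $\theta T=B^{o(1)}$, then*

$$\big(1-\sqrt{2/\theta}\big)\lceil q\rceil-o(1)\le\frac{R^\star}B\le\frac{R^{\rm EU}}B\le q+1+o(1).$$

If also $\theta\to\infty$ in (b), then $R^{\rm EU}\le R^\star+(1+o(1))B$. In this regime, joint posteriors and repulsion between batch points can save at most about one batch of worst-case regret.

## 6 Hard Instances

All our examples are variants of noisy binary search [12]. On $\mathcal X=[M]$, for $0<\delta\le a/2\le1/2$ and $z\in[M+1]$, define

$$g_z(x)=\begin{cases}\delta,&x<z,\\ a,&x=z,\\ 0,&x>z.\end{cases}\tag{4}$$

The class has $\theta\le2a^2/\delta^2$ (Lemma 2). Its eluder dimension at scales below $a-\delta$ is at least $M-1$, because $g_x$ and $g_M$ first differ at $x$.

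For the next two results, take $M=9N^2$, $a=1/2$, $\delta=1/4$ and uniform $\pi$. Add a known trend $c:[M]\to[0,1/8]$ to every function. The trend does not affect differences, so $\theta\le8$. For $z\le M$, every query other than $z$ costs at least $1/8$ under $g_z+c$. The noise is standard Gaussian.

### 6.1 Maximizing the Acquisition

Call $x$ *dominated* under a posterior if there are $x'$ and $\eta>0$ such that

$$\mathbb P\big(g(x')\ge u+\eta\big)\ge\mathbb P\big(g(x)\ge u\big)\quad\text{for all }u.$$

A dominated point cannot maximize the posterior mean, a posterior quantile or (1). Nor can it maximize expected improvement, unless that acquisition vanishes everywhere.

Call an algorithm *greedy* if each query either comes from a list of at most $N$ points drawn before the run, or is undominated under a posterior. This posterior may condition on real or fantasized outcomes at any previously selected points, using any positive likelihood that depends only on the function values there. The definition allows random initial designs, uniform exploration steps, and kriging-believer or constant-liar batches [15].

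**Theorem 3.** *Let $c(x)=(M-x)/(8M)$ and let $\nu$ be uniform on $\{g_z+c:z\in[M]\}$. Every greedy algorithm with this prior has regret at least $N/16$ on average over $f\sim\nu$. With the same prior, B3O-EU has regret $O((\sqrt N+B)\log N)$ for every such $f$.*

Thus sampling can be far better than maximizing the same acquisition, even when $B=1$. The theorem does not cover the mean-plus-standard-deviation form of UCB, which can prefer a dominated point when predictives are not Gaussian.

### 6.2 Equating Inverse Temperature and Optimism

**Theorem 4.** *Let $\beta\ge8\log(4N)$, $n=\min\{T,\lfloor\beta/(8\log(4N))\rfloor\}$ and $c(x)=\frac18\min\{1,(M-x)/n\}$. Give prior mass $e^{-\beta}$ to each $g_z+c$ with $z\le M$, and the remaining mass to $g_{M+1}+c$. For $f=g_M+c$, rule (1)–(2) with any schedule $\lambda_t=\kappa_t\ge0$, even an adaptive one, has regret at least $3nB/32$. With the same prior, B3O-EU has regret $O(\sqrt{\beta N\log N}+B\log N)$ on the whole class.*

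For example, take $B=T^2$ and $\beta=8T\log(4N)$. Every schedule with $\lambda_t=\kappa_t$ has linear regret, while schedule (3) gives $O(N^{2/3}\log N)$.

## 7 Conclusion and Future Work

For bounded, well-specified surrogates, independent Boltzmann draws from a marginal acquisition achieve regret governed by the disagreement coefficient, with a batch cost that depends only on the domain. In the regimes of Theorem 2, little room for improvement remains.

Our lower bounds match the statistical term only when $\beta$ and $m$ are comparable. The schedule needs the horizon and upper bounds on $\theta$, $m$ and $\beta$, and a self-tuning version would be useful. We have not treated unbounded priors or the computational cost of sampling.

## A Detailed Proofs for the Upper Bound

We first bound how far a function can exceed $f$ at a random point while staying close to $f$ on average. The dyadic decomposition follows the use of the disagreement coefficient in [8, 9].

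**Lemma 1.** *Let $\theta\ge\theta(\mathcal F,2^{-J})$ and $\gamma,\ell>0$. For a distribution $p$, define*

$$h_p(x)=\sup_{g\in\operatorname{supp}\nu}\Big[g(x)-f(x)-\frac\gamma9\|g-f\|_p^2\Big]_+\in[0,1].$$

*Then*

$$\frac1\ell\log\mathbb E_pe^{\ell h_p}\le2^{-J}+\frac{36\theta(J+e^\ell)}\gamma.$$

### A.1 Proof of Lemma 1

For $j\in[J]$, put $\Delta_j=2^{-j}$. Let $S_j$ be the set of $x$ for which some $g\in\operatorname{supp}\nu$ has $g(x)-f(x)>\Delta_j$ and $\|g-f\|_p^2\le18\Delta_j/\gamma$. By the definition of $\theta$,

$$p(S_j)\le\frac{18\theta}{\gamma\Delta_j}.$$

Suppose the bracket defining $h_p(x)$ exceeds $2^{-J}$ for some $g$. Then $g(x)-f(x)\in(\Delta_j,2\Delta_j]$ for some $j\in[J]$. The bracket is at most $2\Delta_j$, and its positivity forces $x\in S_j$. Hence

$$e^{\ell h_p(x)}\le e^{\ell2^{-J}}\Big(1+\sum_{j=1}^J\mathbf 1_{S_j}(x)\big(e^{2\ell\Delta_j}-1\big)\Big).$$

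Taking expectations and using $\log(1+u)\le u$ gives

$$\frac1\ell\log\mathbb E_pe^{\ell h_p}\le2^{-J}+\frac{36\theta}\gamma\sum_{j=1}^J\frac{e^{2\ell\Delta_j}-1}{2\ell\Delta_j}.$$

By convexity, $(e^u-1)/u\le(1+e^u)/2$ and $e^{2\ell\Delta_j}\le1+2\Delta_j(e^\ell-1)$. The $j$th summand is therefore at most $1+\Delta_j(e^\ell-1)$, and the sum is at most $J+e^\ell$. ∎

### A.2 Proof of Theorem 1

Write $k=B/\gamma$, $\ell=\min\{L,k\}$, $\rho=\ell/k\in(0,1]$ and $r(x)=f^*-f(x)$. Define

$$Q_t(g)=\sum_{i<t}\sum_b\Big[\big(y_{i,b}-g(x_{i,b})\big)^2-\big(y_{i,b}-f(x_{i,b})\big)^2\Big],$$

$$G_t(x)=\sum_g\nu(g)\exp\Big(\kappa_t\big(g(x)-f^*\big)-\tfrac14Q_t(g)\Big),\qquad Z_t=\int G_t^\rho\,d\pi.$$

As a function of $x$, $G_t$ is proportional to $e^{\kappa_t\alpha_t}$. Since $\lambda_t=\rho\kappa_t$, we have $p_t(dx)=G_t(x)^\rho\,\pi(dx)/Z_t$. Also $Z_1=1$. Each $\log Z_t$ is integrable because $|Q_t(g)|\le\sum_{i,b}(1+2|\varepsilon_{i,b}|)$.

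**The effect of one batch.** Let $\mathbb E_t$ condition on the history before round $t$. Fix $g$ and put $u=g-f$. Each observation adds $u^2-2u\varepsilon$ to $Q_t(g)$. We use sub-Gaussianity, then independence of the draws, then $e^{-w/8}\le1-w/9$ on $[0,1]$:

$$\mathbb E_t\,e^{-(Q_{t+1}(g)-Q_t(g))/4}\le\big(\mathbb E_{p_t}e^{-u^2/8}\big)^B\le e^{-B\|u\|_{p_t}^2/9}.$$

Because $B=k\gamma$, every $g\in\operatorname{supp}\nu$ satisfies

$$k\big(g(x)-f^*\big)-\frac B9\|g-f\|_{p_t}^2\le k\big(h_{p_t}(x)-r(x)\big).$$

Summing over $g$ gives $\mathbb E_tG_{t+1}(x)\le G_t(x)e^{k(h_{p_t}(x)-r(x))}$. Concavity of $w\mapsto w^\rho$ then gives

$$\mathbb E_t\big[G_{t+1}(x)^\rho\big]\,e^{\ell r(x)}\le G_t(x)^\rho\,e^{\ell h_{p_t}(x)}.$$

Put $D=2^{-J}+36\theta(J+e^L)/\gamma$. Integrating over $x$ and applying Lemma 1,

$$\mathbb E_t\big[Z_{t+1}\,\mathbb E_{p_{t+1}}e^{\ell r}\big]\le Z_t\,\mathbb E_{p_t}e^{\ell h_{p_t}}\le Z_te^{\ell D}.\tag{5}$$

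**Telescoping.** Take logarithms in (5) and apply Jensen's inequality to both expectations on the left:

$$\mathbb E_t\big[\log Z_{t+1}+\ell\,\mathbb E_{p_{t+1}}r\big]\le\log Z_t+\ell D.$$

Sum over $t=1,\dots,T-1$, and bound the regret of the first batch by $B$. This yields

$$R(T,B;f)\le B+ND-\frac B\ell\,\mathbb E\log Z_T.\tag{6}$$

**The final normalizing constant.** Let $\nu'$ be $\nu$ conditioned on $\|g-f\|_\infty\le1/N$, and let $\bar Q=\mathbb E_{g\sim\nu'}Q_T(g)$. The noise has mean zero, so $\mathbb E\bar Q\le N\cdot N^{-2}\le1$. Whenever $r(x)\le1/N$, Assumption 2 and Jensen's inequality give

$$G_T(x)\ge\exp\big(-\beta-2\kappa_T/N-\bar Q/4\big).$$

Such points have $\pi$-measure at least $e^{-m}$, so

$$-\mathbb E\log Z_T\le m+\rho(\beta+1)+2\ell T/N.$$

Substitute this into (6), using $B\rho/\ell=\gamma$ and $B/\ell\le B/L+\gamma$:

$$R(T,B;f)\le B+\frac{mB}L+\gamma H+\frac{36\theta N(J+e^L)}\gamma+2^{-J}N+2.$$

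The stated choice of $\gamma$ proves the bound.

**Approximate sampling.** Suppose the batch is i.i.d. from $\tilde p_t$. The first inequality in (5) then holds with $h=h_{\tilde p_t}$. Since $1\le e^{\ell h}\le e^\ell$,

$$\mathbb E_{p_t}e^{\ell h}\le\big(1+\xi(e^\ell-1)\big)\,\mathbb E_{\tilde p_t}e^{\ell h}.$$

Thus $D$ increases by at most $\xi(e^\ell-1)/\ell\le\xi e^L$. Finally, $\mathbb E_{\tilde p_t}r\le\mathbb E_{p_t}r+\xi$. ∎

## B Detailed Proofs for the Lower Bounds

We need two lemmas about the functions (4).

**Lemma 2.** *(i) The class $\{g_z:z\in[M+1]\}$ has $\theta\le2a^2/\delta^2$.*

*(ii) Let $2\le x\le M$, and suppose the prior gives equal mass to $z=x-1$ and $z=x$. If the posterior conditions on neither of the points $x-1$ and $x$, then $g_z(x-1)$ is stochastically at least as large as $g_z(x)$ under that posterior.*

*Proof.* (i) Let the centre be $g_w$, and suppose $g_z(x)>g_w(x)$. Then either $w<x\le z$ or $z=x<w$. In both cases, $|g_z-g_w|\ge\delta$ on the interval from $w$ (excluded) to $x$ (included). If $\|g_z-g_w\|_p^2\le v$, this interval has mass at most $v/\delta^2$. Applying this to the farthest point of $S$ on each side of $w$ gives $p(S)\le2v/\delta^2$. The claim follows because $S$ is empty unless $\Delta<a$.

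(ii) The functions $g_{x-1}$ and $g_x$ differ only at $x-1$ and $x$, so they have equal posterior mass. Hence $g_z(x-1)$ and $g_z(x)$ equal $a$ with the same probability. They are at least $\delta$ with probabilities $\mathbb P(z\ge x-1)$ and $\mathbb P(z\ge x)$, and the first is at least the second. ∎

Part (i) of the next lemma adapts the classical counting argument for parallel search (see [13]). Part (ii) uses Fano's method.

**Lemma 3.** *Let $z$ be uniform on $[M]$, with standard Gaussian noise, and let $\bar R$ be the average regret of any algorithm on $g_z$.*

*(i) $\bar R\ge(a-\delta)B\sum_{t=1}^T\big(1-2(B+1)^{t-1}/M\big)_+$.*

*(ii) If $M\ge\max\{N^2,256\}$ and $\delta^2\le\log M/(4N)$, then $\bar R\ge aN/4$.*

*Proof.* (i) Fix the algorithm's random seed and all noise variables, so that the run depends only on $z$. A batch that misses $z$ has at most $B+1$ possible outcomes, one for each gap that its points leave in the domain. Before round $t$, there are therefore at most $(B+1)^{t-1}$ histories in which $z$ has not been queried.

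It follows that the number of values of $z$ that are queried before round $t$ in their own run is at most

$$\sum_{i<t}B(B+1)^{i-1}<(B+1)^{t-1}.$$

Among the remaining values, at most one per history satisfies $x_{t,b}=z$. Thus $\mathbb P(x_{t,b}=z)\le2(B+1)^{t-1}/M$. Every miss costs at least $a-\delta$.

(ii) Let $A$ be the event that $z$ is ever queried. Replacing $g_z$ by $\delta\mathbf 1\{x<z\}$ does not change the probability of $A$, since the two runs agree until $A$ occurs. Let $P$ be the joint law of $z$ and the transcript after this replacement. Let $P_0$ be the joint law when the objective is zero.

The chain rule gives $\mathrm{KL}(P\|P_0)\le N\delta^2/2\le\frac18\log M$. Under $P_0$ the transcript is independent of $z$, so $P_0(A)\le N/M\le M^{-1/2}$. Data processing now yields

$$\tfrac12P(A)\log M-\log2\le\tfrac18\log M.$$

Since $M\ge256$, we get $P(A)\le1/2$. Outside $A$, every query costs at least $a/2$. ∎

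### B.1 Proof of Theorem 2

The inequality $R^\star\le R^{\rm EU}$ is immediate. For the upper bounds, apply Theorem 1 with $m=\beta=\log M$ and $J=\lceil\log_2N\rceil$.

(a) The choice $L=1$ and the trivial bound $R\le N$ give $R^{\rm EU}\le C\Psi\log N$.

For the lower bound, first take $a=1$ and $\delta=1/2$, so the class has coefficient at most $8$. In Lemma 3(i), each round with $(B+1)^{t-1}\le M/4$ contributes at least $B/4$. Since $\log(M/4)\ge\frac34\log M$,

$$R^\star\ge\frac3{16}\min\Big\{N,\frac{B\log M}{\log(B+1)}\Big\}.$$

Next take $a=\min\{1,\sqrt{\theta\log M/(8N)}\}$ and $\delta=a\sqrt{2/\theta}\le a/2$. The class has coefficient at most $\theta$, and Lemma 3(ii) gives

$$R^\star\ge\frac14\min\Big\{N,\sqrt{\theta N\log M/8}\Big\}.$$

The larger of these two bounds is at least $c\Psi$.

(b) Choose $e^L=B/(\theta HT\log B)$. Since $\theta HT=B^{o(1)}$, we have $L=(1-o(1))\log B$, and eventually $J\le e^L$. Hence $m/L=q+o(1)$. The square-root term in Theorem 1 is at most $12B\sqrt{2/\log B}=o(B)$, which proves the upper bound.

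For the lower bound, apply Lemma 3(i) with $a=1$ and $\delta=\sqrt{2/\theta}$. Each $t\le\lceil q\rceil$ has $t-1<q$, so $(B+1)^{t-1}/M\to0$. ∎

### B.2 Proof of Theorem 3

The trend is strictly decreasing. By Lemma 2(ii), a point $x\ge2$ is dominated by $x-1$ unless $x$ or $x-1$ was selected earlier.

Let $U$ consist of $0$ and the list drawn before the run. By induction, the $i$th selected point lies in $\bigcup_{u\in U}\{u,\dots,u+i\}$. All queries therefore lie in a set that is independent of $z$ and has at most $(N+1)^2\le M/2$ elements. With probability at least $1/2$, this set misses $z$, and then every query costs at least $1/8$.

The bound for B3O-EU is Theorem 1 with $\theta=8$, $m=\beta=\log M$, $L=1$ and $J=\lceil\log_2N\rceil$. ∎

### B.3 Proof of Theorem 4

The assumption on $\beta$ gives $Me^{-\beta}\le1/2$ and $n\ge1$. For $t\in[n]$, let $V_t=\{M-n+t,\dots,M\}$. Suppose that every round $i<t$ avoided $V_i$, so all earlier queries are at most $M-n+t-2$. We claim that $p_t(V_t)\le1/(4N)$, whatever value $\kappa=\kappa_t=\lambda_t$ is chosen.

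**Case $\kappa\ge\beta$.** For $x\in V_t$, neither $x$ nor $x-1$ has been queried, and $c(x-1)-c(x)=1/(8n)$. Lemma 2(ii) gives $\alpha_t(x)\le\alpha_t(x-1)-1/(8n)$. Therefore

$$p_t(x)\le e^{-\beta/(8n)}p_t(x-1)\le\frac{p_t(x-1)}{4N}.$$

Summing over $V_t$ proves the claim.

**Case $\kappa<\beta$.** Fix $x\in V_t$ and put

$$W=\nu_t(z\le x)+e^{\kappa/4}\nu_t(z>x).$$

Every $x'<x$ satisfies $\mathbb E_{\nu_t}e^{\kappa g_z(x')}\ge W$. The functions $g_x$ and $g_{M+1}$ agree on all earlier queries, so $\nu_t(z=x)\le2e^{-\beta}\nu_t(z=M+1)$. It follows that

$$\mathbb E_{\nu_t}e^{\kappa g_z(x)}\le W+e^{\kappa/2}\nu_t(z=x)\le\big(1+2e^{\kappa/4-\beta}\big)W\le2W.$$

Because $\lambda_t=\kappa$, the probability $p_t(x)$ is proportional to $e^{\kappa c(x)}\mathbb E_{\nu_t}e^{\kappa g_z(x)}$. The trend is nonincreasing, so $p_t(x)\le2p_t(x')$ for every $x'<x$. Thus

$$p_t(x)\le\frac2{M-n}\le\frac1{4N^2}.$$

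The claim follows from $|V_t|\le N$.

A union bound over at most $N$ queries shows that, with probability at least $3/4$, each round $t\le n$ avoids $V_t$. On this event, the first $nB$ queries all miss the maximizer $M$ and cost at least $1/8$ each. The regret is therefore at least $3nB/32$.

The bound for B3O-EU is Theorem 1 with $\theta=8$, $m=\log M\le\beta$, $L=1$ and $J=\lceil\log_2N\rceil$. ∎
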